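\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mH}{\mathcal H}
\newcommand{\mB}{\mathcal B}
\newcommand{\mN}{\mathcal N}
\newcommand{\mA}{\mathcal A}
\newcommand{\mE}{\mathcal E}
\newcommand{\sK}{\mathscr K}
\newcommand{\sR}{\mathscr R}
\newcommand{\bb}{\mathbf b}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\qed}{\hfill$\square$}
\begin{document}

\begin{center}
{\bf\LARGE Root-$n$ and minimax optimal reproducing kernel dimension reduction for survival data\\[4pt] without a censoring model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

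\begin{abstract}
Cui, Xu and Wu proposed RDSIR, a reproducing kernel method of nonlinear sufficient dimension reduction for right censored data. They obtained the rate $n^{-\kappa/2}$ with $\kappa<1/4$. Their theorem assumes that the directions involve finitely many eigenfunctions of the covariance operator, and that the censoring time follows a dimension reduction model of its own. We construct an estimator of the same directions that is root-$n$ consistent under the first assumption, and asymptotically normal for a suitable fixed cut-off. The second assumption is removed: the censoring law may depend on all covariates in any measurable way, subject to positivity. When the first assumption is replaced by a source condition of any order and polynomial eigenvalue decay, the estimator attains the minimax rate for uncensored data, with no logarithmic loss. The censoring bias is removed by a product of kernel ridge smoothers on the risk sets. The computation takes $O(n^3)$ operations and involves no nonconvex optimization.
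\end{abstract}

\section{Introduction}

When a response is recorded together with many covariates, one would like to replace the covariates by a few functions of them without losing information on the response. This is the aim of sufficient dimension reduction (SDR). Sliced inverse regression (SIR) \cite{Li91} obtains linear functions from a generalized eigenvalue problem.

Kernel SIR \cite{Wu08} and generalized SIR \cite{LLC} pose this problem in a reproducing kernel Hilbert space (RKHS) and obtain nonlinear functions. A compact covariance operator must then be inverted, which slows convergence. For complete data, the best rates in \cite{WLM,LiSong} are $n^{-1/4}$. Choi, Tang and Li \cite{CTL} recently obtained rates that approach $n^{-1/3}$. Minimax rates are known for the related complete data problems of kernel regression \cite{BM,DFH} and functional SIR \cite{Chen}.

Censoring adds a second difficulty. Double SIR \cite{LWC} and its high-dimensional development \cite{DQW} first reduce the dimension for the lifetime and the censoring time jointly, and then smooth on the joint indices. Methods based on hazards or counting processes \cite{XZX,SZWZ,ZML} avoid the joint reduction, but they concern linear indices in a fixed dimension. For nonlinear indices, Cui, Xu and Wu \cite{CXW} combined double slicing with kernel SIR in a method called RDSIR. Their Theorems 1 and 2 give
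\begin{equation}\label{old}
|\wh u_j(X)-u_j(X)|=O_p(n^{-\kappa/2}),\qquad 0<\kappa<1/4,
\end{equation}
for the nonlinear SDR functions $u_j$. This rate is slower than $n^{-1/8}$. It requires an SDR model for the censoring time, and a smoothing kernel of order greater than $4(m+1)$, where $m$ is the number of joint indices. It also requires their assumption (A8), that the directions involve only finitely many eigenfunctions of the covariance operator. Asymptotic normality is left open there. We know of no published improvement of \eqref{old}.

In this paper we give a new estimator of the same operator and the same functions. It uses no model and no smoothness for the censoring law, and no density for the indices. The hazard of the lifetime needs smoothness greater than $\max(1,m/2)$ in the $m$ indices on which it depends. We prove the following.
\begin{enumerate}
\item Under (A8), the rate \eqref{old} becomes $n^{-1/2}$, in RKHS norm and with a data-driven regularization parameter (Theorem \ref{th2}). With a suitable fixed parameter the estimator is asymptotically normal (Theorem \ref{th3}).
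\item Without (A8), there is an error bound for every spectrum (Theorem \ref{th1}). With eigenvalues $O(j^{-\alpha})$ and a source condition of order $r>0$, it gives the rate $n^{-r\alpha/(2r\alpha+\alpha+1)}$. No estimator has a better rate in general, even with uncensored data (Theorem \ref{th4}).
\end{enumerate}

Several ingredients come from earlier work. Least squares on the risk sets goes back to Aalen \cite{Aalen}, and our error identity is a form of Duhamel's equation \cite{GJ}. Reading kernel ridge regression as a balancing problem, and comparing its weights with inverse probability weights, follows Kallus \cite{Kallus} and Hirshberg, Maleki and Zubizarreta \cite{HMZ}. Pham \textit{et al.} \cite{Pham} used such weights for a scalar survival functional in discrete time, with the hazard in a given function space. Updating a smoother from a pilot index is the idea of structural adaptation \cite{HJPS}. The good behaviour of spectral cut-off for very smooth targets is also known \cite{BM,DFH}. The new steps are Lemmas \ref{le1} and \ref{le2}. The first controls the censoring adjustment in continuous time and in many directions at once. The second shows that only an arbitrarily small fraction of the pilot error survives an update, whatever the starting point.

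Section 2 describes the model and the estimator, and Section 3 gives the algorithm. Section 4 states the results and Section 5 gives examples. All proofs are in the Appendix.

Throughout, $(a\otimes b)v=\langle b,v\rangle a$, $\mathbf P_{\mathcal S}$ is the orthogonal projection on $\mathcal S$, and $I(\cdot)$ is an indicator. The Euclidean norm is $|\cdot|$, the operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and $\|\cdot\|_2$ is the norm of $L^2(P_X)$. The norm of the RKHS of a kernel $\sK$ is $\|\cdot\|_{\sK}$. We write $\sigma_m$ for the $m$th singular value, $e_i$ for the $i$th coordinate vector and $\bm 1$ for a vector of ones.

\section{Nonlinear sufficient dimension reduction without a censoring model}

\subsection{The model setup}

Let $T$ be the lifetime, $C$ the censoring time and $X$ the covariates, with $T\indep C\mid X$. We observe $n$ independent copies of $(\wt T,\Delta,X)$, where $\wt T=T\wedge C$ and $\Delta=I(T\le C)$. Let $\sR(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel, with a measurable feature map $\phi$ into a separable Hilbert space $\mH$. We abbreviate $\phi(X)$ to $\phi$ and put
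\[
\mu=E\phi,\qquad \bar\phi=\phi-\mu,\qquad \Sigma=E(\bar\phi\otimes\bar\phi)=\sum_j\nu_j\psi_j\otimes\psi_j,\qquad\nu_1\ge\nu_2\ge\cdots.
\]
The nonlinear SDR model says that $T\indep X\mid \mathbf P_{\mB_T}\phi$ for a $q$-dimensional space $\mB_T$. A component in $\ker\Sigma$ only adds a constant to an index, so all population directions are taken orthogonal to $\ker\Sigma$.

Fix $0=t_1<\cdots<t_L<t_{L+1}=\infty$ with $L\ge2$. Put $V_\ell=I(t_\ell\le T<t_{\ell+1})$ and $p_\ell=EV_\ell$, and let $b_\ell\perp\ker\Sigma$ solve
\begin{equation}\label{bl}
\Sigma b_\ell=\Cov(\phi,V_\ell).
\end{equation}
The covariance operator of the slice means of $\phi$ is $\Gamma=\sum_{\ell\le L}p_\ell^{-1}\Sigma b_\ell\otimes\Sigma b_\ell$. With these slices, the target of RDSIR is
\begin{equation}\label{Xi}
\Xi=\Sigma^{-1}\Gamma=\sum_{\ell=1}^Lp_\ell^{-1}\,b_\ell\otimes\Sigma b_\ell .
\end{equation}
Let $\theta_1\ge\cdots\ge\theta_{d_\Gamma}>0$ be its nonzero eigenvalues. Let $\beta_j$ be corresponding eigenvectors with $\langle\beta_j,\Sigma\beta_j\rangle=1$. The SDR functions are $u_j(x)=\langle\beta_j,\phi(x)-\mu\rangle$.

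The list $V_1,\ldots,V_L$ may be extended by indicators $V_{L+1},\ldots,V_{L'}$ of fixed slices of $(\wt T,\Delta)$, with $b_\ell$ again defined by \eqref{bl}. This is optional, and $L'=L$ is allowed. Write $\bb=(b_1,\ldots,b_{L'}):\mathbb R^{L'}\to\mH$. Let $\mB$ be its range and $m=\dim\mB\ge1$, which we regard as known. Choose an isometry $B:\mathbb R^m\to\mB$ and put $Z=B^*\phi$. We shall assume that the hazard of $T$ depends on $X$ only through $Z$.

This holds in two basic cases. Recall that the linear design condition for $\mB_T$ says that $E(\phi\mid\mathbf P_{\mB_T}\phi)$ is affine in $\mathbf P_{\mB_T}\phi$. It implies $b_1,\ldots,b_L\in\mB_T$ \cite{Wu08}. If also $d_\Gamma=q$, we take $L'=L$ and obtain $\mB=\mB_T$ and $m=q$, whatever the censoring law. In the setting of \cite{CXW}, the double slices recover a joint space $\mB_J\supset\mB_T$. Including them in the list gives $\mB=\mB_J$, so the case $d_\Gamma<q$ of that paper is covered as well.

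\subsection{Estimating the central subspace}

Consider one block of observations, whose size we again call $n$. Let $\wh\mu$, $\wh\Sigma=\sum_j\wh\nu_j\wh\psi_j\otimes\wh\psi_j$ and $\hCov$ be its sample moments, with divisor $n$. For a cut-off $\tau\in(0,1]$ put
\begin{equation}\label{cut}
\wh\Sigma^+=\sum_{\wh\nu_j\ge\tau}\wh\nu_j^{-1}\wh\psi_j\otimes\wh\psi_j,\qquad \rho=1+\#\{j:\wh\nu_j\ge\tau\}.
\end{equation}
Given substitutes $\wh V_{i\ell}$ for the slice indicators, we use
\begin{equation}\label{bhat}
\wh b_\ell=\wh\Sigma^+\hCov(\phi,\wh V_\ell)\quad(\ell\le L'),\qquad \wh p_\ell=\frac1n\sum_i\wh V_{i\ell}\quad(\ell\le L).
\end{equation}
Let the columns of $\wh O$ be $m$ leading orthonormal eigenvectors of the matrix $\wh\bb^*(\wh\Sigma+\tau I)\wh\bb$. The block passes on the \emph{pilot}
\begin{equation}\label{pilot}
\wh Z(x)=\wh O^T\wh\bb^*\phi(x).
\end{equation}

\subsection{Matrix product limit}

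Let $\wh Z$ be a pilot from other observations, or let $\wh Z\equiv0$. Define
\begin{align}
\sK_1(z,z')&=\int_{\mathbb R^m}\cos\{\xi^T(z-z')\}\,\varpi(\xi)\,d\xi,\notag\\
\sK_2(x,x')&=\exp\big[\sR(x,x')-\max\{\sR(x,x),\sR(x',x')\}\big],\notag\\
\sK(x,x')&=\tfrac14\big\{1+\sK_1(\wh Z(x),\wh Z(x'))\big\}\big\{1+\sK_2(x,x')\big\}.\label{K}
\end{align}
Here $\varpi$ is a symmetric probability density that is bounded below by a multiple of $(1+|\xi|^2)^{-s}$, where $s>m/2$ is the smoothness in (B4) below. The RKHS of $\sK_1$ then contains the Sobolev space $H^s(\mathbb R^m)$ continuously. A Mat\'ern kernel is one choice. The choice $\varpi\propto(2+|\xi|)^{-m}\log^{-2}(2+|\xi|)$ works for all $s>m/2$ at once. The kernel $\sK$ is positive semidefinite (see Appendix B), and $\sK(x,x)=1$.

Let $K$ be the Gram matrix of $\sK$ on the block, and let $Y_t=\mathrm{diag}\{I(\wt T_i\ge t)\}$. Kernel ridge regression on the risk set at time $t$, evaluated at all subjects, has the matrix
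\[
A_t=KY_t(Y_tKY_t+\rho I)^{-1}.
\]
For $t\le t_L$ we define
\begin{equation}\label{prod}
\Pi_t=\prod_{i:\ \wt T_i<t,\ \Delta_i=1}\big(I-A_{\wt T_i}e_ie_i^T\big),\qquad \wh S(t)=\Pi_t\bm 1 ,
\end{equation}
where failure times increase from left to right. If $A_t$ were the plain average over the risk set, each entry of $\wh S(t)$ would be the Kaplan--Meier estimator. Put $\wh S(\infty)=0$ and
\begin{equation}\label{Vhat}
\wh V_{i\ell}=\wh S_i(t_\ell)-\wh S_i(t_{\ell+1})\quad(\ell\le L),\qquad \wh V_{i\ell}=V_{i\ell}\quad(\ell>L).
\end{equation}
The entries of $\wh S$ serve as regression responses, and they need not lie in $[0,1]$.

\section{Implementation of the method}

Let $n$ be the full sample size, which we take to be even, and let $d_n=\lceil\log n\rceil$.

\begin{enumerate}
\item[Step 1] Call one half of the sample block $0$. From the other half take disjoint blocks $d=1,\ldots,d_n$ of sizes $\lfloor n/\{2d(d+1)\}\rfloor$.
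\item[Step 2] Start with $\wh Z\equiv0$. For $d=d_n,\ldots,1,0$, compute \eqref{Vhat} and \eqref{bhat} on block $d$ with the current pilot, and then replace the pilot by \eqref{pilot}.
\item[Step 3] Repeat with the two halves exchanged, and average the two final values of $(\wh\bb,\wh p)$.
\item[Step 4] Insert these averages and the full sample $\wh\Sigma$ in \eqref{Xi} to obtain $\wh\Xi$. Let $\wh\beta_j$ be its eigenvectors, normalized with $\wh\Sigma$, and put $\wh u_j(x)=\langle\wh\beta_j,\phi(x)-\wh\mu\rangle$. If some $\wh p_\ell\le0$, return zero.
\end{enumerate}

All steps use only Gram matrices, since \eqref{bhat} is kernel principal component regression. Removing one subject from the risk set changes the inverse in $A_t$ by an update that costs $O(n^2)$. The total cost for one $\tau$ is therefore $O(n^3)$, as for RDSIR.

Under (A8) we choose $\tau$ as follows. Let $\wh\bb(\tau)$ be the output of Step 3, let $j_n=\lceil\log_2\log n\rceil$, and put
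\begin{equation}\label{select}
\wh\jmath=\min\big\{j\ge0:\ \|\wh\bb(2^{-j})-\wh\bb(2^{-j_n})\|_{HS}\le n^{-1/4}\big\},\qquad \wh\tau=2^{-\wh\jmath-1}.
\end{equation}

\section{Theoretical results}

Fix $s>m/2$ and $\gamma\in(0,1]$. Let $\mathcal W$ be the space of functions $h=a+h_0$ on $\mathbb R^m$, with $a$ constant and
\[
\|h\|_{\mathcal W}=|a|+\|h_0\|_{H^s}+\|h_0\|_{C^{1,\gamma}}<\infty .
\]
We assume the following for some $c_*\ge1$.

\begin{enumerate}
\item[(B1)] $E\|\phi\|^2\le c_*$, and $E\{\|\phi\|^2\langle v,\bar\phi\rangle^2\}\le c_*\langle v,\Sigma v\rangle$ for all $v\in\mH$.
\item[(B2)] The solutions of \eqref{bl} exist, $\|b_\ell\|\le c_*$, $p_\ell\ge1/c_*$ and $\sigma_m(\Sigma^{1/2}\bb)\ge1/c_*$.
\item[(B3)] $P(C\ge t_L\mid X)\ge1/c_*$.
\item[(B4)] On $[0,t_L)$, $T$ has conditional hazard $\lambda(t,Z)$ given $X$, where $\lambda$ is measurable and $\sup_t\|\lambda(t,\cdot)\|_{\mathcal W}\le c_*$.
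\end{enumerate}

Condition (B1) is familiar from least squares theory \cite{BachM}. It holds for bounded kernels and for Gaussian features. It also holds for finite-dimensional feature spaces with $E\|\phi\|^4<\infty$. For a fixed distribution with all $p_\ell>0$, (B2) asks only that \eqref{bl} be solvable, as is needed to define $\Sigma^{-1}\Gamma$. Conditions (B3) and (B4) keep $P(\wt T\ge t_L\mid X)$ away from zero; the proofs in \cite{CXW} also divide by this survival function.

If $Z$ is bounded, as it is for every bounded kernel, (B4) holds whenever $\lambda(t,\cdot)$ is uniformly H\"older smooth of order greater than $\max(1,m/2)$ near the range of $Z$. If $Z$ is unbounded, (B4) also requires the hazard to level off at infinity. No smoothness in time is needed. Assumptions (A1)--(A6) of \cite{CXW} are conditions on kernel smoothers, so they are not formally comparable with (B4). They are designed for smoothness of order greater than $4(m+1)$, for the index density and the law of $\wt T$ as well as for the hazard.

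The estimator uses $X$ only through $\phi(X)$, and the law of $T\wedge t_L$ given $(X,C)$ depends only on $\phi(X)$. From now on we therefore identify $X$ with $\phi(X)$ in conditional probabilities. We write $a\lesssim b$ for $a\le cb$. Constants $c$ depend only on $c_*,L',m,t_L,s,\gamma$ and $\varpi$, unless stated otherwise.

\subsection{Theoretical justification of the method}

In this subsection $n$ is the size of one block, and the pilot is held fixed. Let $t_0$ be any of $t_2,\ldots,t_L$. Let $S(t)$ be the vector with entries $S_i(t)=P(T_i\ge t\mid X_i)$, and put
\[
h_t(z)=\lambda(t,z)\exp\Big\{-\int_t^{t_0}\lambda(t',z)\,dt'\Big\},\qquad 0\le t<t_0 .
\]

\begin{lemma}\label{le1}
Assume (B3) and (B4). Let $\sK$ be any kernel with $\sK(x,x)\le1$. Let $\rho\ge1$ and a matrix $F$ with $n$ columns depend only on $X_1,\ldots,X_n$. Then
\begin{multline}\label{key}
E\big[\,|F\{\wh S(t_0)-S(t_0)\}|^2\mid X_1,\ldots,X_n\big]\lesssim\|F\|_{HS}^2\\
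+\Big(\|F\|^2+\frac{\|F\|_{HS}^2}\rho\Big)\int_0^{t_0}\min_g\Big[\sum_i\{h_t(Z_i)-g(X_i)\}^2+\rho\|g\|_{\sK}^2\Big]dt .
\end{multline}
\end{lemma}

Appendix A contains the proof. Suppose that $F$ is a projection of rank $\rho$ and that $h_t(Z)$ has bounded norm in the RKHS of $\sK$. The bound is then $O(\rho)$, which is also the order for uncensored indicators. The next lemma deals with the fact that $Z$ is unknown.

Put $\Sigma_\tau=\Sigma+\tau I$. For each block define the event
\[
\mE=\big\{\|\Sigma_\tau^{-1/2}(\wh\Sigma-\Sigma)\|_{HS}\le\sqrt\tau/2\big\}.
\]
The \emph{error} of the pilot \eqref{pilot} is $\epsilon=\min\{1,\|\Sigma_\tau^{1/2}(\wh\bb-\bb)\|_{HS}\}$ if the block that produced it satisfies $\mE$. Otherwise, and for the initial pilot, we put $\epsilon=1$.

\begin{lemma}\label{le2}
Assume (B1), (B2) and (B4). For each $\eta>0$ there is a constant $c_\eta$ with the following property. For every $\tau\in(0,1]$, every pilot and every $t<t_0$, some $g$ in the RKHS of \eqref{K} satisfies
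\[
\|g\|_{\sK}\le c_\eta,\qquad E\{h_t(Z)-g(X)\}^2\le\eta\,\epsilon^2 .
\]
\end{lemma}

Appendix B contains the proof.

\subsection{Asymptotic properties}

Let $Q_\tau$ be the spectral projection of $\Sigma$ on $[0,\tau)$, and put
\[
\mN(\tau)=1+\sum_j\frac{\nu_j}{\nu_j+\tau},\qquad \mA(\tau)=\max_\ell\|Q_{2\tau}b_\ell\|,\qquad \delta_n=\sqrt{\frac{\mN(\tau)}{n\tau}}+\mA(\tau).
\]
We always have $\mN(\tau)\le1+c_*/\tau$, and $\mA(\tau)\to0$ as $\tau\to0$. The preceding lemmas imply that each update is a contraction, up to the statistical error.

\begin{lemma}\label{le3}
Assume (B1)--(B4). For a block of size $n$ and a fixed pilot with error $\epsilon$, we have $P(\mE^c)\lesssim\mN(\tau)/(n\tau)$ and
\[
E\Big[\big\{\|\Sigma_\tau^{1/2}(\wh\bb-\bb)\|_{HS}^2+|\wh p-p|^2\big\}I(\mE)\Big]\le\frac{\epsilon^2}4+c\Big\{\frac{\mN(\tau)}n+\tau\mA(\tau)^2\Big\}.
\]
\end{lemma}

Appendix C contains the proof. In the theorems, $n$ is the full sample size.

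\begin{theorem}\label{th1}
Assume (B1)--(B4). For $n\ge c$, $\tau\in(0,1]$ and $0<x\le1/\delta_n$,
\[
P\big(\|\wh\Xi-\Sigma^{-1}\Gamma\|_{HS}>x\delta_n\big)\lesssim\frac1{x^2}+\frac{\mN(\tau)\log^3n}{n\tau}.
\]
In particular, $\|\wh\Xi-\Sigma^{-1}\Gamma\|_{HS}=O_p(\delta_n)=o_p(1)$ whenever $\tau=\tau(n)$ satisfies
\begin{equation}\label{taucond}
\frac{\mN(\tau)\log^3n}{n\tau}\to0,\qquad\mA(\tau)\to0 .
\end{equation}
\end{theorem}

Appendix D contains the proof. In our notation, the finite eigenfunction assumption of \cite{CXW} is
\begin{enumerate}
\item[(A8)] $\mB$ lies in the span of finitely many eigenvectors of $\Sigma$.
\end{enumerate}
Under (A8), let $\nu_*>0$ be the smallest eigenvalue of $\Sigma$ whose eigenspace is not orthogonal to $\mB$. Then $\mA(\tau)=0$ for $\tau\le\nu_*/2$. In statements about $\beta_j$ or $u_j$, we assume that $\theta_j$ is simple and that the sign of $\wh\beta_j$ is aligned with that of $\beta_j$.

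\begin{theorem}\label{th2}
Assume (B1)--(B4).

(a) Under \eqref{taucond}, $\|\wh\beta_j-\beta_j\|=O_p(\delta_n)$ and $\|\wh u_j-u_j\|_2=O_p(\sqrt\tau\,\delta_n)$.

(b) If (A8) holds and $\tau=\wh\tau$ is given by \eqref{select}, then
\[
\|\wh\Xi-\Sigma^{-1}\Gamma\|_{HS}+\|\wh\beta_j-\beta_j\|+|\wh u_j(X)-u_j(X)|=O_p(n^{-1/2}).
\]
\end{theorem}

Appendix E contains the proof. Part (b) replaces \eqref{old} by the parametric rate. Part (a), with $\tau=n^{-1/2}\log^2n$, gives $|\wh u_j(X)-u_j(X)|=o_p(n^{-1/4}\log n)$ at an independent $X$. This is already faster than \eqref{old}, and it uses neither (A8) nor any substitute for it.

\begin{theorem}\label{th3}
Assume (B1)--(B4) and (A8). Fix $\tau\le\min(1,\nu_*/2)$ that is not an eigenvalue of $\Sigma$. Then $\sqrt n(\wh\Xi-\Sigma^{-1}\Gamma)$ and $\sqrt n(\wh\beta_j-\beta_j)$ converge in distribution to centered Gaussian elements of the Hilbert--Schmidt class and of $\mH$, respectively.
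\end{theorem}

Appendix F contains the proof and the influence function. To treat infinitely many eigenfunctions, let $\alpha>1$ and $r>0$, and suppose that
\begin{equation}\label{source}
\nu_j\le c_*j^{-\alpha},\qquad b_\ell=\Sigma^rv_\ell\ \text{ with }\ \|v_\ell\|\le c_* .
\end{equation}
In the next theorem, constants may also depend on $\alpha$ and $r$.

\begin{theorem}\label{th4}
Put $\tau_n=n^{-\alpha/(2r\alpha+\alpha+1)}$.

(a) Under (B1)--(B4) and \eqref{source}, the choice $\tau=\tau_n$ gives
\[
\|\wh\Xi-\Xi\|_{HS}=O_p(\tau_n^r),\qquad\|\wh\beta_j-\beta_j\|=O_p(\tau_n^r),\qquad\|\wh u_j-u_j\|_2=O_p(\tau_n^{r+1/2}).
\]
The first bound is uniform over these distributions. The other two are uniform when $\theta_j$ stays separated from zero and from the other eigenvalues.

(b) Let $L'=L$ and $m=q=1$, and let $c_*$ be large enough. There are a kernel, a law of $X$ and a constant $c_0>0$ for which the following holds. Fix any conditional law of $C$ satisfying (B3), possibly $C=\infty$. For all large $n$, the three inequalities
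\[
\|\wt\Xi-\Xi\|_{HS}\ge c_0\tau_n^r,\qquad\min_\pm\|\wt\beta\pm\beta_1\|\ge c_0\tau_n^r,\qquad\min_\pm\|\wt u\pm u_1\|_2\ge c_0\tau_n^{r+1/2}
\]
have this property: for any estimators $\wt\Xi,\wt\beta,\wt u$, each holds with probability at least $1/2$ under some distribution satisfying (B1)--(B4), \eqref{source} and the linear design condition.
\end{theorem}

Appendix G contains the proof. For comparison, Theorem 3.7 of \cite{CTL} treats generalized SIR with complete data, bounded kernels and $\nu_j\asymp j^{-\alpha}$. Its exponent is $\alpha(r\wedge1)/\{2\alpha(r\wedge1)+\alpha+1\}$ if $r>(\alpha-1)/(2\alpha)$, and $r/2$ otherwise. Our exponent for censored data equals it when $(\alpha-1)/(2\alpha)\le r\le1$ and is larger for every other $r$.

\section{Examples}

\noindent\textbf{Example 1 (irregular censoring).} Let $X$ be uniform on a ball in $\mathbb R^p$ and let $\sR$ be the linear kernel. Suppose that the hazard is a smooth function of $q$ linear indices and that $d_\Gamma=q$. Subjects drop out at time $t_L/2$ with probability $\frac12I(X\in A)$, where $A$ is any Borel set, and are otherwise followed beyond $t_L$. The joint space $\mB_J$ can be all of $\mathbb R^p$, and the conditional law of $\wt T$ can be discontinuous in $X$. Nevertheless (B1)--(B4) and (A8) hold with $m=q$, so Theorems \ref{th2}(b) and \ref{th3} apply.

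\noindent\textbf{Example 2 (nonlinear proportional hazards).} Let $X$ have a bounded density on $[0,1]^p$, and let the RKHS of $\sR$ be $H^{s_0}([0,1]^p)$ with $s_0>p/2$. Let the hazard be $\lambda_0(t)e^{u(X)}$, where $\lambda_0$ is positive and bounded, $u\in H^{s_0}$, and $u(X)$ is not constant. The functions $E(V_\ell\mid X=\cdot)$ belong to $H^{s_0}$, so (B2) holds. Also $P(T\ge t_L\mid X)$ is affine in $Z$, and $e^{u(X)}$ is a multiple of its logarithm, so (B4) holds. The linear design condition is not needed. Here $\nu_j=O(j^{-2s_0/p})$. Under (B3), Theorem \ref{th2}(a) with $\tau=n^{-2s_0/(2s_0+p)}\log^3n$ gives
\[
\|\wh u_j-u_j\|_2=o_p\big(n^{-s_0/(2s_0+p)}\log^{3/2}n\big).
\]

\section{Conclusion}

The directions targeted by RDSIR can be estimated at the complete data rate, by linear algebra alone and without a model for censoring. Under the finite eigenfunction assumption this rate is $n^{-1/2}$. The results concern the new estimator, and we make no claim that RDSIR itself attains them.

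Some questions remain. We have kept the slices fixed and $m$ known, and the cut-off in Theorem \ref{th4} depends on $\alpha$ and $r$. For unbounded indices, it would be useful to remove the requirement that the hazard level off. The numerical performance of the method has not been studied here.

\section{Appendix}

\subsection*{A. Proof of Lemma \ref{le1}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

We condition on $X_1,\ldots,X_n$. Integrals $\int_0^t$ are over $[0,t)$, with $t\le t_0$. Put $H_i(t)=P(\wt T_i\ge t\mid X_i)$. By (B3) and (B4), $H_i(t)\ge c_*^{-1}e^{-c_*t_L}$.

Let $N_t$ and $\bm\lambda_t$ be the diagonal matrices with entries $I(\wt T_i\le t,\Delta_i=1)$ and $\lambda(t,Z_i)$, and put $M_t=N_t-\int_0^tY_{t'}\bm\lambda_{t'}dt'$. Let $\mathcal F_t$ record the failures and censorings up to time $t$. Before $t_L$, the failure times are almost surely distinct. The diagonal entries of $M$ are orthogonal martingales, whose predictable variations are the entries of $\int Y\bm\lambda$ \cite[Chapters 1 and 2]{FH}. Hence, for a bounded predictable matrix process $v$ and a fixed matrix $W$,
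\begin{equation}\label{iso}
E\Big\|\int_0^tv\,dM\,W\Big\|_{HS}^2\lesssim\int_0^tE\sum_i|v_{t'}e_i|^2\,|W^Te_i|^2\,dt' .
\end{equation}

\emph{Step 1: a variational bound.} For a matrix $a$ with $n$ columns, define the block matrix
\[
J_t(a)=\big[\,aA_t,\ \ \rho^{-1/2}a(I-A_t)K^{1/2}\,\big],
\]
which is linear in $a$. If $a$ is a row, then $aA_t$ minimizes $|w|^2+\rho^{-1}|(a-w)K^{1/2}|^2$ over rows $w=wY_t$. Indeed, the normal equation is $w(Y_tKY_t+\rho I)=aKY_t$. Let $\|\cdot\|_*$ be either the operator norm or the Hilbert--Schmidt norm. Applying the minimizing property to every linear combination of rows gives
\begin{equation}\label{var}
\|J_t(a)\|_*^2\le\|w\|_*^2+\rho^{-1}\|(a-w)K^{1/2}\|_{HS}^2\qquad\text{whenever }w=wY_t .
\end{equation}

\emph{Step 2: passing to a later risk set.} Let $t'\le t$, and let $a=aY_{t'}$ be $\mathcal F_{t'-}$-measurable. In \eqref{var} take
\[
w=aY_t\,\mathrm{diag}\{H_i(t')/H_i(t)\}.
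\]
Then $\|w\|_*\lesssim\|a\|_*$. Given $\mathcal F_{t'-}$, the subjects at risk at $t'$ remain at risk at $t$ independently, with probabilities $H_i(t)/H_i(t')$. The columns of $a-w$ are thus conditionally independent and centered. Since $K_{ii}\le1$, we obtain $E\|(a-w)K^{1/2}\|_{HS}^2\lesssim E\|a\|_{HS}^2$. Therefore
\begin{equation}\label{thin}
E\|J_t(a)\|_*^2\lesssim E\big(\|a\|_*^2+\rho^{-1}\|a\|_{HS}^2\big).
\end{equation}
Now let $v$ be bounded and predictable, with $v_{t'}=v_{t'}Y_{t'}$. Write $\int v\,dN=\int v\bm\lambda\,dt'+\int v\,dM$. For the first part, use linearity of $J_t$, the Cauchy--Schwarz inequality and \eqref{thin}. For the second, use \eqref{var} with $w=0$ and \eqref{iso} with $W=K^{1/2}$. This gives
\begin{equation}\label{jump}
E\Big\|J_t\Big(\int_0^tv\,dN\Big)\Big\|_*^2\lesssim\int_0^tE\big(\|v_{t'}\|_*^2+\rho^{-1}\|v_{t'}\|_{HS}^2\big)dt' .
\end{equation}

\emph{Step 3: stability of the product.} Put $a_t=F\Pi_t$ and $w_t=a_tA_t$. These processes are predictable. They take finitely many values given the covariates, and so are bounded. They satisfy
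\begin{equation}\label{volt}
w_t=w_tY_t,\qquad a_t=F-\int_0^tw\,dN .
\end{equation}
Let $\varphi_*(t)=E\|J_t(a_t)\|_*^2$, and note that $\|w_t\|_*\le\|J_t(a_t)\|_*$. Since $Y_0=I$, \eqref{thin} and \eqref{jump} imply
\[
\varphi_*(t)\lesssim\|F\|_*^2+\rho^{-1}\|F\|_{HS}^2+\int_0^t\{\varphi_*(t')+\rho^{-1}\varphi_{HS}(t')\}\,dt' .
\]
Apply Gronwall's inequality first for the Hilbert--Schmidt norm and then for the operator norm. With $\Lambda=\|F\|^2+\rho^{-1}\|F\|_{HS}^2$, we get
\begin{equation}\label{stab}
E\|w_t\|_{HS}^2\lesssim\|F\|_{HS}^2,\qquad E\|w_t\|^2\lesssim\Lambda,\qquad E\|(a_t-w_t)K^{1/2}\|^2\lesssim\rho\Lambda .
\end{equation}
Also $a_t-w_t=F-w_t-\int_0^tw\bm\lambda\,dt'-\int_0^tw\,dM$. For a fixed vector $\mathbf r$, use \eqref{stab} and \eqref{iso} with $W=\mathbf r$. Since $|w_{t'}e_i|\le\|w_{t'}\|$, we obtain
\begin{equation}\label{rough}
E|(a_t-w_t)\mathbf r|^2\lesssim\Lambda|\mathbf r|^2 .
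\end{equation}

\emph{Step 4: the error.} Let $\mathbf y_t$ have entries $S_i(t_0)/S_i(t)$. Then $\mathbf y_0=S(t_0)$ and $\mathbf y_{t_0}=\bm 1$. Its derivative is, almost everywhere, the vector $\mathbf h_t$ with entries $h_t(Z_i)$. Integration by parts in $a_t\mathbf y_t$, together with \eqref{volt}, gives
\begin{equation}\label{duh}
F\{\wh S(t_0)-S(t_0)\}=\int_0^{t_0}(a_t-w_t)\mathbf h_t\,dt-\int_0^{t_0}w_t\,dM_t\,\mathbf y_t .
\end{equation}
The entries of $\mathbf y_t$ lie in $[0,1]$, so the last term has second moment $\lesssim\|F\|_{HS}^2$.

For any $g$ in the RKHS, the vector $(g(X_i))_i$ equals $K^{1/2}\mathbf z$ for some $\mathbf z$ with $|\mathbf z|\le\|g\|_{\sK}$. Write $\mathbf h_t=K^{1/2}\mathbf z+\mathbf r$. By \eqref{stab} and \eqref{rough},
\[
E|(a_t-w_t)\mathbf h_t|^2\lesssim\Lambda\big(\rho\|g\|_{\sK}^2+|\mathbf r|^2\big).
\]
Minimizing over $g$ and integrating in $t$ proves the lemma. \qed

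\subsection*{B. Proof of Lemma \ref{le2}}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

We use three standard facts \cite{Aron}. Adding a kernel does not increase the RKHS norm of a function. Neither does composing both the kernel and the function with a map. For a product of kernels, the norm of $f_1f_2$ is at most the product of the norms of the factors.

\emph{Step 1: functions in the RKHS of $\sK_2$.} The kernel $\sK_2$ is the product of $e^{\sR}$ and
\[
\int_0^\infty I(\|\phi(x)\|^2\le y)\,I(\|\phi(x')\|^2\le y)\,e^{-y}dy ,
\]
so it is positive semidefinite. Fix $R\ge1$ and put $\chi(x)=\int_R^{R+1}I(\|\phi(x)\|^2\le y)\,dy$. Its squared norm for the displayed kernel is at most $\int_R^{R+1}e^ydy$. A product of $k$ functions $\langle v,\phi(\cdot)\rangle$ with unit vectors $v$ has norm at most $\sqrt{k!}$ for $e^{\sR}$. Hence, for any polynomial $P$, the norm $\|\chi P(Z)\|_{\sK_2}$ is bounded in terms of $R$ and $P$ alone. Note that $\chi=1$ if $\|\phi\|^2\le R$, and that $|Z|^2\le R+1$ if $\chi>0$.

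\emph{Step 2: polynomial approximation.} The spaces $H^s$ with $s>m/2$ and $C^{1,\gamma}$ are Banach algebras up to equivalent norms. Thus (B4) gives $\|h_t\|_{\mathcal W}\le c$.

Let $U$ be the closed ball of radius $\sqrt{R+1}+1$ in $\mathbb R^m$. By the Arzel\`a--Ascoli theorem, $\{h:\|h\|_{\mathcal W}\le c\}$ is totally bounded in $C^1(U)$. Polynomials are dense in $C^1(U)$. There is therefore a finite set of polynomials, depending only on $R$ and the constants, that contains for each $h=h_t$ a member $P$ with
\[
|h-P|+|\nabla(h-P)|\le R^{-1/2}\quad\text{on }U .
\]
Take a smooth $\omega$, supported in $U$, with $0\le\omega\le1$, $|\nabla\omega|\le2$ and $\omega=1$ on $\{|z|^2\le R+1\}$. Put $f=\omega(h-P)$. Then $f$ is $2R^{-1/2}$-Lipschitz on $\mathbb R^m$, and $\|f\|_{H^s}$ is bounded in terms of $R$. Moreover $h(Z)=P(Z)+f(Z)$ whenever $\chi>0$.

\emph{Step 3: an inaccurate pilot.} Suppose that $\epsilon>1/(6c_*)$. Take $g=\chi P(Z)$. By Markov's inequality,
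\[
E\{h(Z)-g\}^2\lesssim R^{-1}+P(\|\phi\|^2>R)\lesssim R^{-1}\lesssim\epsilon^2/R .
\]

\emph{Step 4: an accurate pilot.} Suppose that $\epsilon\le1/(6c_*)$. The block that produced the pilot then satisfies $\mE$. On $\mE$ we have $\|\Sigma_\tau^{-1/2}(\wh\Sigma-\Sigma)\Sigma_\tau^{-1/2}\|\le1/2$. So, with $\wh\Sigma_\tau=\wh\Sigma+\tau I$,
\begin{equation}\label{equiv}
\tfrac12\Sigma_\tau\preceq\wh\Sigma_\tau\preceq\tfrac32\Sigma_\tau .
\end{equation}
For a unit vector $v$ in the range of $\wh O$, it follows that
\[
\|\Sigma_\tau^{1/2}\wh\bb v\|\ge\sqrt{2/3}\,\sigma_m(\wh\Sigma_\tau^{1/2}\wh\bb)\ge3^{-1/2}\sigma_m(\Sigma_\tau^{1/2}\wh\bb)\ge3^{-1/2}(c_*^{-1}-\epsilon).
\]
Hence $\|\Sigma_\tau^{1/2}\bb v\|\ge3^{-1/2}(c_*^{-1}-\epsilon)-\epsilon\ge1/(4c_*)$. Since $\|\Sigma_\tau\|\le c_*+1$, the $m\times m$ matrix $W=\wh O^T\bb^*B$ satisfies $\|W\|+\|W^{-1}\|\lesssim1$. We have $\wh O^T\bb^*\phi=WZ$. Define
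\[
\wt Z=W^{-1}\{\wh Z-\wh O^T(\wh\bb-\bb)^*\mu\}=Z+W^{-1}\wh O^T(\wh\bb-\bb)^*\bar\phi .
\]
By the definition of $\epsilon$ and (B1),
\begin{equation}\label{ZZ}
E|\wt Z-Z|^2\lesssim\epsilon^2,\qquad E\{|\wt Z-Z|^2I(\|\phi\|^2>R)\}\lesssim\epsilon^2/R .
\end{equation}
Take
\[
g=\chi\{P(Z)+f(\wt Z)\}+(1-\chi)h(\wt Z).
\]
The variable $\wt Z$ is an affine function of $\wh Z$ with linear part $W^{-1}$. Thus $f(\wt Z)$ and $h(\wt Z)$, as functions of $\wh Z$, have norms for the kernel $1+\sK_1$ that are bounded in terms of $R$. By Step 1 and \eqref{K}, the same is true of $\|g\|_{\sK}$. Finally,
\[
h(Z)-g=\chi\{f(Z)-f(\wt Z)\}+(1-\chi)\{h(Z)-h(\wt Z)\}.
\]
The Lipschitz bounds and \eqref{ZZ} give $E\{h(Z)-g\}^2\lesssim\epsilon^2/R$.

In both cases the constant multiplying $\epsilon^2/R$ is free of $R$. Choosing $R$ large proves the lemma. \qed

\subsection*{C. Proof of Lemma \ref{le3}}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

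Write $\mN=\mN(\tau)$ and $\|v\|_\tau=\|\Sigma_\tau^{1/2}v\|$. Put $V_\ell^\circ=E(V_\ell\mid X)$ for $\ell\le L$, and $V_\ell^\circ=V_\ell$ for $\ell>L$. Define
\[
D=\|\Sigma_\tau^{-1/2}(\wh\Sigma-\Sigma)\|_{HS},\qquad D_\ell=\|\Sigma_\tau^{-1/2}\{\hCov(\phi,V_\ell^\circ)-\Sigma b_\ell\}\| .
\]
For independent copies of a centered Hilbert space valued pair $(z,y)$, expanding the squares gives
\[
E\|\hCov(z,y)-\Cov(z,y)\|_{HS}^2\lesssim n^{-1}\big\{E(\|z\|^2\|y\|^2)+E\|z\|^2\,E\|y\|^2\big\}.
\]
Summing (B1) over $v=\Sigma_\tau^{-1/2}\psi_j$ shows that $E\{(1+\|\bar\phi\|^2)\|\Sigma_\tau^{-1/2}\bar\phi\|^2\}\lesssim\mN$. Therefore
\begin{equation}\label{DD}
ED^2+ED_\ell^2\lesssim\mN/n .
\end{equation}
Markov's inequality gives the bound on $P(\mE^c)$.

We now work on $\mE$, where \eqref{equiv} holds. We have $\rho-1\le2\tr(\wh\Sigma\wh\Sigma_\tau^{-1})\le4\tr(\wh\Sigma\Sigma_\tau^{-1})$. Since $E\wh\Sigma\preceq\Sigma$, it follows that $E\{\rho I(\mE)\}\lesssim\mN$. Let $\wh Q$ be the spectral projection of $\wh\Sigma$ on $[0,\tau)$. Then
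\begin{equation}\label{dec}
\wh b_\ell-b_\ell=\wh\Sigma^+\hCov(\phi,\wh V_\ell-V_\ell^\circ)+\wh\Sigma^+\{\hCov(\phi,V_\ell^\circ)-\wh\Sigma b_\ell\}-\wh Qb_\ell .
\end{equation}

\emph{The first term.} The score vectors $(\langle\wh\psi_j,\phi(X_i)-\wh\mu\rangle)_i$ are orthogonal to each other and to $\bm 1$, and have squared lengths $n\wh\nu_j$. Let $F$ be the projection in $\mathbb R^n$ on the span of $\bm 1$ and the score vectors with $\wh\nu_j\ge\tau$. Then $\|F\|=1$ and $\|F\|_{HS}^2=\rho$. For every $y\in\mathbb R^n$, \eqref{equiv} gives
\[
\|\wh\Sigma^+\hCov(\phi,y)\|_\tau^2\le4|Fy|^2/n,\qquad(\bm 1^Ty/n)^2\le|Fy|^2/n .
\]
The event $\mE$ depends only on the covariates. Lemmas \ref{le1} and \ref{le2} therefore give
\begin{equation}\label{first}
n^{-1}E\{|F(\wh V_\ell-V_\ell^\circ)|^2I(\mE)\}\lesssim\eta\epsilon^2+(1+c_\eta^2)\mN/n ,
\end{equation}
with an implied constant free of $\eta$. This bounds the first term. It also bounds the error of $\wh p_\ell$, since the sample mean of $V_\ell^\circ$ has variance at most $1/n$.

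\emph{The second term.} We have $\|\wh\Sigma_\tau^{1/2}\wh\Sigma^+\wh\Sigma_\tau^{1/2}\|\le2$. By \eqref{equiv}, the $\tau$-norm of the second term is $\lesssim D_\ell+D$.

\emph{The third term.} By \eqref{equiv}, $\|\wh Qb_\ell\|_\tau\le2\sqrt\tau\,\|\wh Qb_\ell\|$. Put $b'=(I-Q_{2\tau})b_\ell$, so that $\|b_\ell-b'\|\le\mA(\tau)$ and $\|\Sigma^{-k}b'\|\le c_*(2\tau)^{-k}$. Iterating the identity $\wh Qb'=\wh Q(\Sigma-\wh\Sigma)\Sigma^{-1}b'+\wh\Sigma\wh Q\Sigma^{-1}b'$ gives
\begin{equation}\label{series}
\wh Qb'=\sum_{k\ge0}\wh\Sigma^k\wh Q(\Sigma-\wh\Sigma)\Sigma^{-k-1}b' .
\end{equation}
The remainder after $k$ steps is at most $c_*2^{-k}$, because $\|\wh\Sigma^k\wh Q\|\le\tau^k$. Also $\|\wh Q(\Sigma-\wh\Sigma)\|\le2\sqrt\tau D$ by \eqref{equiv}. Summing the series gives $\|\wh Qb'\|\le2c_*D/\sqrt\tau$. Hence $\|\wh Qb_\ell\|_\tau\lesssim D+\sqrt\tau\mA(\tau)$.

Combine the three bounds with \eqref{DD} and sum over $\ell$. Then fix $\eta$ so small that the total coefficient of $\epsilon^2$ is at most $1/4$. \qed

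\subsection*{D. Proof of Theorem \ref{th1}}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

Consider one run of Step 2. Let $\mE_d$ be the event $\mE$ for block $d$. Let $x_d$ be the expectation of the loss in Lemma \ref{le3} for that block, restricted to $\mE_d\cap\cdots\cap\mE_{d_n}$, and put $x_{d_n+1}=1$. The blocks are independent, and block $d$ has size at least a constant times $n/(d+1)^2$. Lemma \ref{le3} gives
\[
x_d\le\tfrac14x_{d+1}+c(d+1)^2\tau\delta_n^2 .
\]
Since $4^{-d_n}\le1/n\le\tau\delta_n^2$, we conclude that $x_0+x_1\lesssim\tau\delta_n^2$.

Let $\mE_*$ be the event that $\mE$ holds for all blocks of both runs and for the full sample. Summing the bounds on the failure probabilities gives
\begin{equation}\label{bad}
P(\mE_*^c)\lesssim\mN(\tau)\log^3n/(n\tau).
\end{equation}
Condition (B1) implies $E\|\phi\|^4\lesssim1$, so $E\|\wh\Sigma-\Sigma\|_{HS}^2\lesssim1/n$. The quantities used in Step 4 therefore satisfy
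\begin{equation}\label{main}
E\Big[\big\{\|\Sigma_\tau^{1/2}(\wh\bb-\bb)\|_{HS}^2+|\wh p-p|^2+\|\wh\Sigma-\Sigma\|_{HS}^2\big\}I(\mE_*)\Big]\lesssim\tau\delta_n^2 .
\end{equation}
Recall that $\Sigma_\tau\succeq\tau I$ and $\tau\le1$. On $\mE_*$, the distance from $(\wh\bb,\wh p,\wh\Sigma)$ to $(\bb,p,\Sigma)$ thus has second moment $\lesssim\delta_n^2$. By (B1) and (B2), the map \eqref{Xi} is Lipschitz on a ball around $(\bb,p,\Sigma)$, with radius and Lipschitz constant depending only on $c_*$ and $L$. Markov's inequality and \eqref{bad} complete the proof. \qed

\subsection*{E. Proof of Theorem \ref{th2}}

(a) Put $\bb_T=(b_1/\sqrt{p_1},\ldots,b_L/\sqrt{p_L})$, so that $\Xi=\bb_T\bb_T^*\Sigma$. Its nonzero eigenvalues are those of the symmetric matrix $\Theta=\bb_T^*\Sigma\bb_T$. If $v_j$ is a corresponding unit eigenvector of $\Theta$, then $\beta_j=\theta_j^{-1/2}\bb_Tv_j$. The same formulas hold for the estimators.

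By \eqref{bad}, \eqref{main} and \eqref{equiv}, both $\Sigma_\tau^{1/2}(\wh\bb_T-\bb_T)$ and $\wh\Sigma^{1/2}(\wh\bb_T-\bb_T)$ are $O_p(\sqrt\tau\delta_n)$. Hence so is $\wh\Theta-\Theta$. A simple eigenvalue of a symmetric matrix and its unit eigenvector are smooth functions of the matrix, with local bounds that depend only on the gap. It follows that $\|\wh\beta_j-\beta_j\|_\tau=O_p(\sqrt\tau\delta_n)$. This gives both claims, because
\[
\|\wh u_j-u_j\|_2\le\|\Sigma^{1/2}(\wh\beta_j-\beta_j)\|+\|\wh\beta_j\|\,\|\wh\mu-\mu\| .
\]

(b) By \eqref{bad} and \eqref{main}, $\wh\bb(2^{-j_n})-\bb=O_p(n^{-1/2}\log n)$. Similarly $\wh\bb(\tau)-\bb=O_p(n^{-1/2})$ for each fixed $\tau\le\min(1,\nu_*/2)$. Thus $\wh\jmath$ is bounded by a constant with probability tending to one.

Next fix $\tau>\nu_*$, and let $\mathbf P_*$ be the eigenprojection of $\Sigma$ for $\nu_*$. In either run, the final $\wh b_\ell$ is $O_p(1)$ by the bound on $x_0$. It lies in the span of the eigenvectors of that block's $\wh\Sigma$ with eigenvalues at least $\tau$. So $\wh b_\ell=(\wh\Sigma-\nu_*I)v$ with $\|v\|=O_p(1)$, and
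\[
\mathbf P_*\wh b_\ell=\mathbf P_*(\wh\Sigma-\Sigma)v=o_p(1).
\]
Since $\mathbf P_*\bb\ne0$, such a $\tau$ fails the test in \eqref{select} with probability tending to one.

With probability tending to one, $\wh\tau$ therefore lies in a fixed finite subset of $(0,\nu_*/2]$. Apply Theorem \ref{th1} and part (a) to each of its members. The pointwise bound follows from the Cauchy--Schwarz inequality. \qed

\subsection*{F. Proof of Theorem \ref{th3}}
\renewcommand{\theequation}{F.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\theproposition}{F.\arabic{proposition}}

Constants here may depend on all quantities that are fixed as $n\to\infty$. In the notation of Appendix A, let $M_i$ be the $i$th diagonal entry of $M$, and put
\[
S_i^*(t_0)=S_i(t_0)\Big\{1-\int_0^{t_0}\frac{dM_i(t)}{H_i(t)}\Big\}.
\]
This is the usual augmented inverse weighted version of $I(T_i\ge t_0)$ \cite{RR}. It is bounded and has conditional mean $S_i(t_0)$.

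\begin{proposition}\label{pr}
Let $\rho\ge1$ be fixed, and let a block of size $n$ use a nonrandom pilot with $n\epsilon^2=O(1)$. For every $f\in L^2(P_X)$,
\[
\sum_if(X_i)\{\wh S_i(t_0)-S_i^*(t_0)\}=o_p(\sqrt n).
\]
\end{proposition}

\textbf{Proof.} Let $F$ be the row $(f(X_1),\ldots,f(X_n))$. By Lemma \ref{le2}, the integral in \eqref{key} has bounded expectation. Lemma \ref{le1} and the Cauchy--Schwarz inequality give $E|F\{\wh S(t_0)-S(t_0)\}|\lesssim\sqrt n\|f\|_2$. The same bound holds with $S^*$ in place of $\wh S$. We may therefore assume that $f$ is bounded.

Let $w_t^0$ be the row with entries $f(X_i)I(\wt T_i\ge t)S_i(t)/H_i(t)$, and put
\[
z_t=F-w_t^0-\int_0^tw^0dN .
\]
The entries of $z_t$ are bounded and independent. The $i$th has conditional mean $f(X_i)[1-S_i(t)-\{1-S_i(t)\}]=0$ given $X_i$. Define
\[
\vartheta(t)=E\big|J_t(a_t)-[w_t^0,0]\big|^2=E|w_t-w_t^0|^2+\rho^{-1}E|(a_t-w_t)K^{1/2}|^2 .
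\]
By \eqref{volt}, $a_t=w_t^0+z_t-\int_0^t(w-w^0)\,dN$. Thus \eqref{jump} gives
\begin{equation}\label{gron}
\vartheta(t)\lesssim E\big|J_t(w_t^0)-[w_t^0,0]\big|^2+E|J_t(z_t)|^2+\int_0^t\vartheta(t')\,dt' .
\end{equation}
We show that the first two terms are $O(n)$ uniformly in $t$, and $o(n)$ for each $t$.

\emph{The first term.} Since $w_t^0=w_t^0Y_t$, direct calculation gives
\begin{align*}
\big|J_t(w_t^0)-[w_t^0,0]\big|^2&=\rho\,w_t^0(Y_tKY_t+\rho I)^{-1}(w_t^0)^T\\
&=\min_g\Big[\sum_{i:\wt T_i\ge t}\Big\{\frac{f(X_i)S_i(t)}{H_i(t)}-g(X_i)\Big\}^2+\rho\|g\|_{\sK}^2\Big].
\end{align*}
The choice $g=0$ gives $O(n)$. We have $\|g\|_{\sK}\le2\|g\|_{\sK_2}$, and $\sK_2$ does not depend on $n$. So the expectation is $o(n)$ provided that the RKHS of $\sK_2$ is dense in $L^2(P_X)$.

By Appendix B, this RKHS contains $\chi$ times any polynomial in linear functionals of $\phi$, for every $R$. Suppose that $f_0$ is orthogonal to all these functions. The signed measure $f_0\chi\,dP_X$ on $\mH$ has bounded support and vanishing moments. Its characteristic functional is then zero, and so is the measure. Letting $R\to\infty$ gives $f_0=0$, which proves density.

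\emph{The second term.} Write $\sK_x=\sK(x,\cdot)$. By \eqref{var} with $w=0$, $|J_t(z_t)|\le\|\sum_iz_{ti}\sK_{X_i}\|_{\sK}$. The summands are bounded, independent and centered, so the fourth moment is $O(n^2)$. By uniform integrability, it remains to prove $|J_t(z_t)|=o_p(\sqrt n)$.

The pilot coefficients are bounded in $\mH$, because $\tau$ is fixed and $\epsilon\to0$. The maps $x\mapsto\sK_x$ on $\mH$ are therefore equicontinuous in $n$. Given $\eta>0$, separability yields a finite partition of $\mH$, free of $n$, with the following property. One cell has probability at most $\eta^2$, and on every other cell $\|\sK_x-\sK_{x'}\|_{\sK}\le\eta$. We discard cells of probability zero.

For a cell $U$, put $k_U=E(\sK_X\mid X\in U,\wt T\ge t)$, and let $\wh k_U$ be its sample version. Put $\zeta_U=\sum_{X_i\in U}z_{ti}=O_p(\sqrt n)$. Let the row $w$ divide $\zeta_U$ equally among the subjects of $U$ who are at risk at $t$. Their number is of order $n$, so $|w|=O_p(1)$. Moreover,
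\[
\sum_i(z_{ti}-w_i)\sK_{X_i}=\sum_U\sum_{X_i\in U}z_{ti}(\sK_{X_i}-k_U)+\sum_U\zeta_U(k_U-\wh k_U).
\]
The first sum has second moment $\lesssim n\eta^2$, with a constant free of $\eta$. The second is $O_p(1)$. Since $\eta$ is arbitrary, \eqref{var} proves the claim.

\emph{Conclusion.} Gronwall's inequality and dominated convergence in \eqref{gron} give $\int_0^{t_0}\vartheta=o(n)$. We may thus replace $w$ by $w^0$ in the martingale of \eqref{duh}, with error $o_p(\sqrt n)$. After this replacement,
\[
-\int_0^{t_0}w_t^0\,dM_t\,\mathbf y_t=F\{S^*(t_0)-S(t_0)\}.
\]
For the other term of \eqref{duh}, Lemma \ref{le2} and \eqref{rough} give
\[
E|(a_t-w_t)\mathbf h_t|\lesssim c_\eta\sqrt{\vartheta(t)}+\sqrt n\,(n\eta\epsilon^2)^{1/2}.
\]
Integrate in $t$ and divide by $\sqrt n$. Letting first $n\to\infty$ and then $\eta\to0$ proves the proposition. \qed

\textbf{Proof of Theorem \ref{th3}.} Consider block $0$ in either run. Its pilot has $\epsilon=O_p(n^{-1/2})$, by the bound on $x_1$ in Appendix D. Let $\Sigma^+$ be the population version of \eqref{cut}, which has finite rank. Since $\tau$ is not in the spectrum of $\Sigma$, we have $\wh\Sigma^+\to\Sigma^+$ and $\wh Q\to Q_\tau$ in operator norm, in probability. Also $\rho$ equals a constant with probability tending to one. Proposition \ref{pr} therefore applies after conditioning on the pilot.

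Define $V_\ell^*$ from $S^*$ as in \eqref{Vhat}, with $S^*(0)=\bm 1$ and $S^*(\infty)=0$. Apply Lemmas \ref{le1} and \ref{le2} to the finite rank map $F:y\mapsto\hCov(\phi,y)$, for which $\|F\|_{HS}^2=\tr\wh\Sigma/n$. This gives $\hCov(\phi,\wh V_\ell-V_\ell^\circ)=O_p(n^{-1/2})$. The expression in braces in \eqref{dec} is also $O_p(n^{-1/2})$. We may thus replace $\wh\Sigma^+$ by $\Sigma^+$ in \eqref{dec}, with error $o_p(n^{-1/2})$.

Proposition \ref{pr}, applied to $f=1$ and to the finitely many $f=\langle\psi_j,\bar\phi\rangle$ with $\nu_j\ge\tau$, then allows us to replace $\wh V_\ell$ by $V_\ell^*$. In \eqref{series} we have $b'=b_\ell$. The terms are dominated geometrically, so $\wh\Sigma^k\wh Q$ may be replaced by $\Sigma^kQ_\tau$.

After averaging the two runs, $\wh b_\ell-b_\ell$ is, up to $o_p(n^{-1/2})$, the full sample mean of
\[
\big(V_\ell^*-EV_\ell-\langle b_\ell,\bar\phi\rangle\big)\,\Sigma^+\bar\phi+\sum_{k\ge0}\langle\Sigma^{-k-1}b_\ell,\bar\phi\rangle\,\Sigma^kQ_\tau\bar\phi .
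\]
Likewise, $\wh p_\ell-p_\ell$ and $\wh\Sigma-\Sigma$ have influence functions $V_\ell^*-p_\ell$ and $\bar\phi\otimes\bar\phi-\Sigma$. All three are centered, and they are square integrable because $E\|\phi\|^4<\infty$. By \eqref{Xi} and Appendix E, $\Xi$ and $\beta_j$ are Fr\'echet differentiable functions of $(\bb,p,\Sigma)$. The central limit theorem in Hilbert space and the delta method complete the proof. \qed

\subsection*{G. Proof of Theorem \ref{th4}}

(a) Condition \eqref{source} gives $\mN(\tau)\lesssim\tau^{-1/\alpha}$ and $\mA(\tau)\le c_*(2\tau)^r$. At $\tau=\tau_n$ we have $\mN(\tau)/(n\tau)\lesssim\tau_n^{2r}$. Thus \eqref{taucond} holds and $\delta_n\lesssim\tau_n^r$. Apply Theorems \ref{th1} and \ref{th2}(a), whose proofs have the stated uniformity.

(b) We use the standard reduction to testing, as in \cite{BM,Chen}. Let $X$ be uniform on $[0,1]$, and construct independent standard normal variables $\xi_j(X)$ from its binary digits. Take $\phi(X)=(j^{-\alpha/2}\xi_j(X))_j\in\ell_2$, with $\phi=0$ on the null set where this sequence is not square summable. Then $\nu_j=j^{-\alpha}$. The features are Gaussian, so (B1) and the linear design condition hold.

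Put $k=\lceil\tau_n^{-1/\alpha}\rceil$ and $a=c_1n^{-1/2}$, where $c_1\le1$ is a small constant. For a sign vector $\omega=(\omega_{k+1},\ldots,\omega_{2k})$, define
\[
\beta_\omega=(1-ka^2)^{1/2}\psi_1+a\sum_{j=k+1}^{2k}\omega_jj^{\alpha/2}\psi_j,\qquad u_\omega=\langle\beta_\omega,\phi\rangle\sim N(0,1).
\]
We have $1\le\|\beta_\omega\|^2\le\|\Sigma^{-r}\beta_\omega\|^2\le1+a^2k(2k)^{\alpha(2r+1)}\lesssim1$. Given $X$, let $T$ be exponential with rate $\lambda_0(u_\omega)$, where $\lambda_0(u)=1+ue^{-u^2}\in[1/2,3/2]$. Then (B4) holds.

By Gaussianity, $b_\ell=\kappa_\ell\beta_\omega$ with $\kappa_\ell=E(u_\omega V_\ell)$. The numbers $\kappa_\ell$ and $p_\ell>0$ do not depend on $\omega$ or $n$. By symmetry, with $U\sim N(0,1)$,
\[
\kappa_L=-e^{-t_L}E\{U\sinh(t_LUe^{-U^2})\}<0 .
\]
Thus (B2) and \eqref{source} hold for large $c_*$. Moreover $\Xi_\omega=\theta\,\beta_\omega\otimes\Sigma\beta_\omega$, where $\theta=\sum_\ell\kappa_\ell^2/p_\ell>0$.

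The Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsy} provides, for $k\ge8$, at least $2^{k/8}$ sign vectors that differ pairwise in at least $k/8$ places. For any two of them,
\[
\|\beta_\omega-\beta_{\omega'}\|^2\ge a^2k^{1+\alpha}/2\ge c_1^2\tau_n^{2r}/2,\qquad\|u_\omega-u_{\omega'}\|_2^2\ge a^2k/2\ge c_1^2\tau_n^{2r+1}/2 .
\]
The sums $\beta_\omega+\beta_{\omega'}$ and $u_\omega+u_{\omega'}$ have norm at least one for large $n$, so a change of sign does not reduce the separation. Also $\Xi_\omega\psi_1=\theta(1-ka^2)^{1/2}\beta_\omega$. The operators are therefore separated by a constant multiple of $\tau_n^r$ as well.

The Kullback--Leibler divergence between exponential laws with rates $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/(\lambda\lambda')$. The function $\lambda_0$ is $1$-Lipschitz. The divergence between two complete samples is thus at most
\[
4n\|u_\omega-u_{\omega'}\|_2^2\le16c_1^2k .
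\]
Censoring by a fixed conditional law cannot increase it. By Fano's inequality, every test among these hypotheses errs, under at least one of them, with probability at least
\[
1-\frac{16c_1^2k+\log2}{(k/8)\log2}.
\]
This exceeds $1/2$ for small $c_1$ and large $n$. Applying it to the test that selects the hypothesis nearest to the estimator proves each of the three lower bounds. \qed

\end{document}
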